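# The Entropy of the Path Encoding for Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The path encoding describes a neural architecture by the set of operation sequences on its input-output paths. It is exponentially long and not one-to-one, so its value on large search spaces depends on how much information it holds and how much survives truncation. Existing theory uses the fraction of surviving paths as a proxy for information.

We compute the information itself for the standard random architecture with $n$ nodes, $k$ expected edges, $r$ operations, and edge probability $p$. For $n\ln n\ll k\le n^2/(\ln n)^{\omega(1)}$, the path encoding has entropy $(\kappa_r+o(1))\,n\ln^2(1/p)$, where $\kappa_r e^{1/(e\kappa_r)}=r$. This is a vanishing fraction of the entropy of the architecture. To leading order, it is the same information as a narrow diagonal band of the adjacency matrix. Truncation has an all-or-nothing threshold at path length $2ek/(rn)$, and the path-counting proxy errs in both directions. For $r\ge3$, we also find the sharp density, of order $k=n\ln n$, at which the encoding stops being asymptotically lossless.

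## 1 Introduction

A performance predictor in neural architecture search (NAS) sees an architecture only through its encoding. White, Neiswanger, Nolen, and Savani [1] compared encodings based on adjacency matrices with encodings based on paths, and found the latter much better for training predictors. The path encoding ignores the arbitrary numbering of nodes. However, its length is exponential, and distinct architectures can share an encoding.

To assess scalability, [1] studied the expected fraction $b(k,x)$ of paths of length at most $x$, and interpreted $b(k,x)\approx1$ as a small loss of information. That paper and [2] both caution that common paths need not be informative. A feature which almost always equals one says as little as a feature which almost always equals zero. The underlying question therefore remained open: *what does the path encoding know about an architecture, and which of its features know it?*

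We answer this question in terms of Shannon entropy, with sharp constants. The encoding has room for about $\kappa_r\ln(1/p)$ edges per node. It records the edges between nodes that are close in the sampler's order. A typical longer edge is invisible, because the operation sequences passing through it are also spelled by detours. Thus the path encoding of a large random architecture is, in information, a truncated adjacency matrix.

**Our contributions.**

- We determine the entropy of the path encoding and identify the band of the adjacency matrix that it represents. When $k\gg n\ln n$ and $p\le1/2$, even the untruncated encoding loses almost all information.
- We locate the information threshold for truncation. With two operations, a truncation can keep almost all paths and almost no information. With three or more, it can keep almost no paths and almost all of the encoding's information.
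- We locate the threshold for asymptotic losslessness. With three operations, as in NAS-Bench-101 [3], it is $k=(3/\sqrt e)\,n\ln n$.

## 2 Related Work

**Encoding schemes.** The path encoding and the first analysis of its truncation are due to [2], for $k\le n+O(1)$. The closest work to ours is [1], which places the transition of $b(k,x)$ at $x=\Theta(k/n)$ and measures the equivalence classes of the encoding on NAS-Bench-101. Wei et al. [4] note that the encoding forgets the positions of operations, and propose a position-aware variant. Expected path counts in the same random graph appear in [5]. See [6] for a survey. We know of no earlier asymptotics for the entropy of the path encoding.

**Random directed graphs.** Without operations, our model is the Barak–Erdős graph [7]. Newman [8] showed that its longest path has length $(e+o(1))pn$ when $p\to0$ and $pn\to\infty$. The survey [9] explains this constant through branching random walks, and that picture guided our choice of parameters. Asking which words a randomly labelled graph spells is percolation of words, introduced by Benjamini and Kesten [10]; see [11] for recent one-dimensional results. Lemma A.3 is a statement of that kind. Reconstruction from other fragments of a labelled graph is studied in shotgun assembly [12].

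**Techniques.** Computing entropy one coordinate at a time is familiar from the area theorem for erasure channels [13]. We also use the Chernoff, Harris, and Janson inequalities [14].

## 3 The Information in the Path Encoding

We use the sampler of [1]. Fix $r\ge2$. The nodes are $1,\dots,n$, with input $1$ and output $n$. Every other node receives an independent uniform operation, or *label*, from $\{1,\dots,r\}$. Each pair $u<v$ is an edge independently with probability $p$, and $X_{uv}$ is its indicator. The graph $G$ is resampled if it has no path from $1$ to $n$. We write

$$p=\frac{2k}{n(n-1)},\qquad d=pn,\qquad \lambda=\ln(1/p).$$

The *architecture* $A$ is obtained by deleting everything that lies on no input-output path and then forgetting the node indices.

A path *spells* the word formed by the labels of its interior nodes. The *path encoding* $L$ is the set of words spelled by input-output paths, or equivalently its indicator vector. The *truncated encoding* $L_x$ keeps the words with at most $x$ letters. Both are functions of $A$. Hence $H(L)$ is the mutual information between architecture and encoding. Entropies are in nats, and limits are as $n\to\infty$.

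### 3.1 Capacity and truncation

Let $\kappa=\kappa_r$ be the unique solution of

$$\kappa\, e^{1/(e\kappa)}=r,\qquad \kappa>1/e.$$

For example, $\kappa_2\approx1.586$, $\kappa_3\approx2.605$, and $\kappa_5\approx4.617$. Define the *band*

$$B=\big(X_{uv}:\ 0<v-u\le\kappa\lambda/p\big).$$

**Theorem 3.1.** *Suppose $k/(n\ln n)\to\infty$ and $\lambda/\ln\ln n\to\infty$. Let $x^*=2ek/(rn)$ and fix $\varepsilon\in(0,1)$.*

1. *$H(L)=(\kappa+o(1))\,n\lambda^2$, whereas $H(A)=(1+o(1))\,k\lambda$.*
2. *Both $H(L\mid B)$ and $H(B\mid L)$ are $o(n\lambda^2)$.*
3. *If $x\ge(1+\varepsilon)x^*$, then $H(L\mid L_x)=o(n\lambda^2)$. If $x\le(1-\varepsilon)x^*$, then $H(L_x)\le p^{-o(1)}\le n^{o(1)}$.*

**Proof sketch.** Call $p(z-y)$ the span of two nodes $y<z$. Across a span $S$, the expected number of paths spelling a given $m$-letter word is roughly $p\,(eS/(rm))^m$. Taking $S=d$ suggests that nearly all words shorter than $x^*$ are present. We prove that all but the very shortest are.

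Now consider an edge of span $D$. Paths near a typical node use span at least about $1/e$ per step. A path with $m$ interior nodes through our edge therefore has $S\gtrsim D+m/e$. For the tightest such path, maximizing over $m$ gives about $pe^{D/\kappa}$ detours with the same word.

If $D>\kappa\lambda$, we show that for a typical edge all but the shortest paths through it have detours. If $D<\kappa\lambda$, we reveal all shorter edges and construct a single word whose presence in $L$ tests the edge. This word needs only slightly more than $x^*$ letters. The full proof is in Appendix A. ∎

The retained fraction of information is $(\kappa+o(1))n\lambda/k\to0$. Within this range, $H(L)$ even falls as the graph becomes polynomially denser. The qualitative conclusion extends to dense graphs.

**Corollary 3.2.** *If $k/(n\ln n)\to\infty$ and $p\le1/2$, then $H(L)=o(H(A))$.*

The threshold $x^*$ has the order $k/n$ suggested by [1], but it is not the threshold of $b(k,x)$. The expected number of paths with $\ell$ interior nodes is $\binom{n-2}{\ell}p^{\ell+1}$. This is proportional to a binomial distribution with mean $(2+o(1))k/n$, so $b(k,x)$ passes from zero to one there. Under the hypotheses of Theorem 3.1, we obtain:

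| Operations | Truncation $x$ | Fraction of paths $b(k,x)$ | Information $H(L_x)/H(L)$ |
|---|---|---|---|
| $r=2$ | $2.5\,k/n$ | $\to1$ | $\to0$ |
| $r\ge3$ | $1.9\,k/n$ | $\to0$ | $\to1$ |

### 3.2 The threshold for losslessness

Next let $k\sim\frac c2\,n\ln n$ with $c>2$, so that a positive fraction of the nodes survive pruning. Put $c_3^*=6/\sqrt e$. For $r\ge4$, put $c_r^*=2+1/\theta_r$, where $\theta_r$ is the smaller root of $e^\theta=r\theta$. Thus $c_3^*\approx3.64$, $c_4^*\approx4.80$, and $c_5^*\approx5.86$.

**Theorem 3.3.** *Let $r\ge3$, $c>2$, and $k=(c/2+o(1))\,n\ln n$. Then $H(A)=((1-2/c)^2+o(1))\,k\ln n$. If $c<c_r^*$, then $H(L)/H(A)\to1$. If $c>c_r^*$, then $\limsup H(L)/H(A)<1$.*

**Proof sketch.** Nodes start to be reachable at span $\lambda$ from the input, and paths to those nodes use span about one per step. The first edges to become invisible join such nodes to their counterparts near the output. They have detours when $\mu\ln\frac{e(c-2+\mu)}{r\mu}>1$ for some $\mu\le2$, which happens for $c>c_r^*$. Below this value, the single-word test reads almost every edge. The full proof is in Appendix B. ∎

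## 4 Conclusion

For $r\ge3$, the path encoding is asymptotically lossless in a window of densities of order $n\ln n$. For every $r\ge2$, it reduces to a band of the adjacency matrix well above that order, and its information lies in words of length at least about $2ek/(rn)$.

Our results are asymptotic, and concern information about the architecture rather than about its accuracy. They do not contradict the success of the encoding on seven-node cells. Losslessness here is in the sense of entropy. Exact reconstruction, the range $k\le n\ln n$, and the limit of $H(L)/H(A)$ for $c>c_r^*$ remain open.

## 5 Broader Impact

This work is theoretical. It may save computation by indicating when a predictor should be given long skip connections as additional features.

## References

[1] C. White, W. Neiswanger, S. Nolen, Y. Savani. A study on encodings for neural architecture search. NeurIPS 2020. arXiv:2007.04965.

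[2] C. White, W. Neiswanger, Y. Savani. BANANAS: Bayesian optimization with neural architectures for neural architecture search. arXiv:1910.11858.

[3] C. Ying et al. NAS-Bench-101: Towards reproducible neural architecture search. ICML 2019.

[4] C. Wei et al. Self-supervised representation learning for evolutionary neural architecture search. arXiv:2011.00186.

[5] D. Valsesia, G. Fracastoro, E. Magli. RAN-GNNs: Breaking the capacity limits of graph neural networks. arXiv:2103.15565.

[6] C. White et al. Neural architecture search: Insights from 1000 papers. arXiv:2301.08727.

[7] A. Barak, P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. SIAM J. Algebraic Discrete Methods 5, 1984.

[8] C. M. Newman. Chain lengths in certain random directed graphs. Random Structures & Algorithms 3, 1992.

[9] S. Foss, T. Konstantopoulos, B. Mallein, S. Ramassamy. Last passage percolation and limit theorems in Barak-Erdős directed random graphs and related models. arXiv:2312.02884.

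[10] I. Benjamini, H. Kesten. Percolation of arbitrary words in $\{0,1\}^{\mathbb N}$. Ann. Probab. 23, 1995.

[11] G. O. de Carvalho, P. A. Gomes. Phase transitions for percolation of words in one dimension. arXiv:2609.05112.

[12] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682.

[13] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. IEEE Trans. Inform. Theory 50, 2004.

[14] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

## A Details from Section 3.1 (Capacity and truncation)

### A.1 Conventions and tools

Write $s(y,z)=p(z-y)$ for the span. The span of a path is that of its endpoints. An *interval* $J$ is a set of consecutive nodes other than $1$ and $n$, and its span is $p|J|$. Interval sizes are rounded to integers. Let $G\pm uv$ be $G$ with the edge $uv$ added or removed, and let $h$ be the binary entropy function.

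Except in the proof of Corollary 3.2, we have $1/n\le p\le(\ln n)^{-\omega(1)}$. Thus $\lambda\le\ln n$, $h(p)\sim p\lambda$, and every fixed power of $\ln n$ is $p^{-o(1)}$. All error terms are uniform over the pairs $uv$ under consideration.

We work without the resampling step. In Theorem 3.1 and Corollary 3.2, the proofs show that resampling has probability $O(n^{-5})$. All our variables take $e^{O(n^2)}$ values, so it changes entropies by $O(1)$. In Theorem 3.3, resampling has probability $o(1)$, and $A$ and $L$ are empty on that event. Their entropies therefore change by a factor $1+o(1)$ and an additive $O(1)$.

A labelling is *balanced* if, in every interval of at least $p^{-1/2}$ nodes, each label has frequency within $p^{1/8}$ of $1/r$. By Chernoff's bound, this fails with probability $n^{-\omega(1)}$.

We use two standard inequalities for independent edges [14].

- **Harris.** An increasing event and a decreasing event are nonpositively correlated.
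- **Janson.** Let $Z$ count the members of a family of edge sets that are present. Then $\Pr[Z=0]\le\exp(-(\mathbb EZ)^2/\bar\Delta)$. Here $\bar\Delta$ is the sum of $\Pr[P\text{ and }Q\text{ present}]$ over ordered pairs of members sharing an edge, including $P=Q$.

A pair $uv$ is *pivotal* for a function $Y$ of $G$ if $Y(G+uv)\ne Y(G-uv)$.

**Fact A.1.**

*(a) $H(Y)\le n\ln r+h(p)\sum_{u<v}\Pr[uv\text{ is pivotal for }Y]$.*

*(b) If $T\in\{0,1\}$ satisfies $\Pr[X_{uv}=1,T=0]=o(p)$ and $\Pr[T=1]\le p^{1-o(1)}$, then $H(X_{uv}\mid T)=o(p\lambda)$.*

*Proof.* (a) The labels have entropy at most $n\ln r$. Given the labels, the chain rule writes the entropy of $Y$ as a sum of terms $h(p)-H(X_{uv}\mid Y,\text{earlier pairs})$. Conditioning on all other pairs can only increase a term, and turns it into $h(p)$ times the probability of being pivotal.

(b) Apply $\alpha h(\beta/\alpha)\le\beta\ln(e\alpha/\beta)$ with $\alpha=\Pr[T=t]$ and $\beta=\Pr[X_{uv}=1,T=t]$. For $t=1$ we have $\beta\sim p$ and $\alpha/\beta\le p^{-o(1)}$. For $t=0$ we have $\beta=o(p)$. Both terms are $o(p\lambda)$. ∎

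### A.2 Finding paths with prescribed words

In the next lemma, $q=1$ means that labels are ignored.

**Lemma A.2 (connection).** *Fix $q\in\{1,r\}$, $a>0$, and $0<g<\ln(ea/q)$. There is $c_0>0$ such that the following holds for large $n$, given any balanced labelling.*

*Let $1\le K,\sigma,m\le\ln^2n$ with $gm\ge\lambda$. Let $J$ be an interval of span at least $am+2\sigma$. Take distinct nodes $y_1,\dots,y_K$ before $J$, distinct nodes $z_1,\dots,z_K$ after $J$, and $m$-letter words $w_1,\dots,w_K$. With probability at least $1-e^{-c_0\sigma K}$, for some $i$ a path from $y_i$ to $z_i$ spells $w_i$.*

*This path can be required to be **regular**: its interior lies in $J$, and its $j$th interior node is at span $aj+O(\sigma)$ from the left end of $J$. The implied constant depends only on $q,a,g$.*

*Proof.* Choose $g<g'<\ln(ea/q)$. Choose a constant $t$ such that $(aj/q)^j/j!\ge2e^{g'j}$ for all $j\ge t$. Write $m-2$ as a sum of integers $t_b\in[t,2t)$. From the left end of $J$, lay out an end zone of span $\sigma$, then blocks of spans $at_b$, then another end zone of span $\sigma$. Our paths use one node in each end zone and $t_b$ nodes in block $b$, so they are regular.

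By balance, block $b$ contains at least $(1-o(1))(at_b/(qp))^{t_b}/t_b!$ increasing tuples with any prescribed labels. To see this, split it into a slowly growing number of equal pieces and use at most one node per piece.

For each $i$, retain exactly $\lceil e^{g't_b}p^{-t_b}\rceil$ tuples matching $w_i$ in block $b$. Retain exactly $\lceil\sigma/(2qp)\rceil$ matching nodes in each end zone. These choices define a family of potential paths. A uniform member $Q$ is obtained by choosing $i$ uniformly and then choosing independently in each block and end zone. Given $i$, the probability that $Q$ contains

- a given node of an end zone is at most $2qp/\sigma$;
- $j$ given nodes of a block is $O(p^j)$;
- $t_b$ given nodes of block $b$ is at most $(pe^{-g'})^{t_b}$.

In Janson's inequality,

$$\frac{\bar\Delta}{(\mathbb EZ)^2}\le\max_P\sum_{\emptyset\ne F\subseteq E(P)}p^{-|F|}\Pr[F\subseteq E(Q)].$$

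The components of $F$ are vertex-disjoint subpaths of $P$, and each covers at most two blocks partially. Hence $\Pr[F\subseteq E(Q)]$ is bounded by a product in which a component containing $j$ nodes of $J$ contributes $O((pe^{-g'})^j)$. A component containing an endpoint of $P$ gains a further factor $1/\sigma$. If there is any such component, then $i$ is forced, which gives one overall factor $1/K$.

Now include the factor $p^{-|F|}$ and sum over the possible components of each kind.

- A component with no endpoint of $P$ has $j-1$ edges. These components have total weight $O(pm)$.
- A component with one endpoint has $j$ edges. These have total weight $O(1/\sigma)$.
- The whole path has $m+1$ edges and weight $O(e^{-g'm}/p)=O(p^{g'/g-1})$.

Consequently,

$$\frac{\bar\Delta}{(\mathbb EZ)^2}\le \big(e^{O(pm)}-1\big)+e^{O(pm)}\,O\!\Big(\frac1{\sigma K}\Big)+O(p^{g'/g-1})=O\!\Big(\frac1{\sigma K}\Big).\qquad∎$$

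**Lemma A.3 (saturation).** *Fix $a>r/e$. There is $C$ such that the following holds with probability $1-O(n^{-5})$. Whenever $m\ge2\lambda/\ln(ea/r)$ and $s(y,z)\ge am+C\ln n$, every $m$-letter word is spelled by a path from $y$ to $z$.*

*Proof.* Let $g=\frac23\ln(ea/r)$, and choose $a'<a$ with $\ln(ea'/r)>g$. Take $c_0$ from Lemma A.2 for $(r,a',g)$. Put $K=\lceil\ln n\rceil$, $\sigma=4\lambda/c_0$, and $M=C_1\lambda$. Here $C_1$ is a large constant, chosen so that $(2\sigma+2)/M\le a-a'$. With probability $1-O(n^{-5})$, two properties hold.

(i) Let $w$ be a word with $\lambda/g\le|w|\le M$, and let $J$ have span $a'|w|+2\sigma$. Let $U$ and $V$ be $K$-sets lying within span $\ln^2n$ before and after $J$, respectively. Then some path from $U$ to $V$ spells $w$. Indeed, there are at most $2nr^M(\ln^2n/p)^{2K}\le e^{3K\lambda}$ choices. Given balanced labels, each fails with probability at most $e^{-4K\lambda}$.

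(ii) Every node has at least $K$ neighbors of each label in every interval of span $C_2\ln n$ that does not contain it. This is Chernoff's bound, for large $C_2$.

Write the given word as $o_0w_1o_1\cdots w_No_N$. The $o_i$ are single letters, $N=\lceil m/M\rceil$, and the $w_i$ have nearly equal lengths, which lie in $[\lambda/g,M]$. After $y$, lay out intervals $I_0,J_1,I_1,\dots,J_N,I_N$. Give $J_i$ span $a'|w_i|+2\sigma$, give $I_0$ and $I_N$ span $C_2\ln n$, and give the other $I_i$ span one. The total is at most $am+O(\ln n)$, so they fit before $z$.

By (ii), $y$ reaches $K$ nodes labelled $o_0$ in $I_0$. Suppose $K$ nodes of $I_{i-1}$ have been reached with the correct prefix, where $i<N$. By (i), fewer than $K$ nodes of $I_i$ are unreachable from them by a path spelling $w_i$. By balance, at least $K$ reachable nodes have label $o_i$. For $i=N$, apply (i) with $V$ a set of $K$ in-neighbors of $z$ labelled $o_N$, as supplied by (ii). ∎

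Taking $a$ large gives the following. For any fixed $0<\eta<C'$, there is $C$ such that, with probability $1-O(n^{-5})$,

$$\text{any two nodes at span at least }C\ln n\text{ are joined by every word of length in }[\eta\lambda,C'\lambda].\tag{$*$}$$

For a fixed pair $uv$, the same holds in $G-uv$, because conditioning on $X_{uv}=0$ multiplies failure probabilities by at most $1/(1-p)$.

A *replacement* for a path through $uv$ is a path in $G-uv$ with the same endpoints and the same word.

**Lemma A.4 (rerouting).** *Fix $\mu,a>0$ with $\mu\ln(ea/r)>1$, and fix $0<\delta<\mu/2$. Put $m=\lceil\mu\lambda\rceil$ and $K=\lceil\delta\lambda\rceil$. The **core** of a path $R=(y_1,\dots,y_{m+K+1})$ is $(y_K,\dots,y_{m+2})$.*

*For each pair $uv$, with probability at least $1-p$, every such path $R$ in $G+uv$ has a replacement, provided that $R$ has span at most $\ln^2n$, its core contains the edge $uv$, and its core has span at least $am+2\delta\lambda$.*

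*Proof.* Fix balanced labels and a node sequence $R$ meeting these conditions. Apply Lemma A.2 with $g=1/\mu$, $\sigma=\delta\lambda/2$, and $J$ the interval strictly between $y_K$ and $y_{m+2}$. For $1\le i\le K$, request a path from $y_i$ to $y_{i+m+1}$ with the same word as that part of $R$.

Any such path in $G-uv$ yields a replacement. The event that there is none is decreasing, and has probability $e^{-\Omega(\lambda^2)}$. By Harris's inequality, the probability that $R$ is present in $G+uv$ and has no replacement is at most $p^{m+K-1}e^{-\Omega(\lambda^2)}$.

There are at most $(m+K)(\ln^2n/p)^{m+K-1}$ sequences. The union bound is $\exp(O(\lambda\ln\ln n)-\Omega(\lambda^2))=o(p)$. Unbalanced labels also have probability $o(p)$. ∎

### A.3 Reading an edge from one feature

A *spine* for $uv$ is an increasing sequence $P=(y_0=1,\dots,y_{\ell+1}=n)$ in which $u$ and $v$ are consecutive. Its *links* are its consecutive pairs other than $uv$. The spine is *present* if all its links are edges.

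A *window* is a pair of indices $\alpha<\beta$ with $y_\alpha\le u<v\le y_\beta$ and size $m=\beta-\alpha-1\ge1$. Its span is $S=s(y_\alpha,y_\beta)$.

**Lemma A.5 (reading).** *Fix $\gamma>0$, $0<\rho<1$, and a finite set $\Theta\subset(0,\infty)$. Let $D=s(u,v)$. Let $\mathcal P$ be a deterministic family of spines for $uv$, each with at most $x$ interior nodes, such that:*

*(S1) Some member is present with probability $1-o(1)$.*

*(S2) Each link has span less than $D$, and any $j$ consecutive links have total span at least $j/e-o(\lambda)$.*

*(S3) For every window there are $\theta,\theta'\in\Theta$ with*

$$e^{\theta S}(r\theta)^{-m}\le p^{\gamma-1}\rho^m,\qquad e^{\theta'(S-D)}(r\theta')^{-m}\le p^{-o(1)}\rho^m.$$

*Let $\mathcal F$ consist of the labels and the indicators of all pairs of span less than $D$. Then $H(X_{uv}\mid L_x,\mathcal F)=o(p\lambda)$.*

*Proof.* Select the first present spine $P$ in a fixed ordering of $\mathcal P$. This choice is determined by $\mathcal F$ and is independent of the labels.

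A *bridge* over a window is a path $(y_\alpha,z_1,\dots,z_m,y_\beta)$ in $G-uv$ such that, for every $j$, the nodes $z_j$ and $y_{\alpha+j}$ are different but have the same label. If $X_{uv}=0$ and the word of $P$ lies in $L$, then a bridge exists. Indeed, compare $P$ position by position with a path spelling that word. Take their last agreement at or before the position of $u$, and their first at or after the position of $v$.

**Probability of one bridge.** Condition on the selection of $P$, and fix a candidate node sequence. The map $y_{\alpha+j}\mapsto z_j$ is an increasing injection with no fixed point, so it has no cycles. The $m$ label constraints therefore form a forest and hold with probability $r^{-m}$.

Call a step *free* if it is not a link. Given that $P$ is present, its selection is a decreasing event in the other edges. By Harris's inequality, a candidate with $f$ free steps is a bridge with conditional probability at most $p^fr^{-m}$.

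**Summing over candidates.** Fix $\theta\in\Theta$. Give a step of span $s$ weight $e^{-\theta s}$, multiplied by $p$ if it is free. A candidate then has weight $p^fe^{-\theta S}$. Its first and last steps are free, so it decomposes into moves of two types.

1. A free step landing outside $P$. From any node, these have total weight at most $\sum_{i\ge1}pe^{-\theta pi}\le1/\theta$.
2. A free step landing on $P$, followed by $j\ge0$ links. By (S2), the possible landings have total weight at most $p^{1-o(1)}$. The links have weight at most $p^{-o(1)}e^{-\theta j/e}\le p^{-o(1)}\theta^{-j}$, since $e^{\theta/e}\ge\theta$. For each $j$, the total is thus at most $\xi\theta^{-(j+1)}$, where $\xi=p^{1-o(1)}$.

The last move has type 2 with $j=0$. The number of ways to place $i\le m$ moves of type 2 among the first $m$ steps is $\binom{m+i}{2i}\le(2m)^{2i}/(2i)!$. The total weight is therefore at most $\xi\theta^{-(m+1)}e^{2m\sqrt\xi}$. Hence the expected number of bridges over the window is at most

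$$p^{1-o(1)}\,e^{\theta S}\left(\frac{1+o(1)}{r\theta}\right)^m.\tag{A.1}$$

Call a bridge *long* if it has a step of span at least $D$. Such a step is free. Requiring the free step of a move to have span at least $D$ improves our bound for that move by a factor $O(e^{-\theta D})$. There are at most $m+1$ choices of the move. So the expected number of long bridges over the window is at most

$$(m+1)\,p^{1-o(1)}\,e^{\theta(S-D)}\left(\frac{1+o(1)}{r\theta}\right)^m.\tag{A.2}$$

At most $m+1$ windows have size $m$. Use $\theta$ from (S3) in (A.1) and $\theta'$ in (A.2), and sum over $m$. A bridge exists with probability $o(1)$, and a long bridge exists with probability at most $p^{1-o(1)}$.

**The test.** Let $\mathcal E$ be the event that a spine is selected and all its bridges, if any, are long. This event is determined by $\mathcal F$, is independent of $X_{uv}$, and has probability $1-o(1)$. Let $T$ indicate that $\mathcal E$ holds and the word of $P$ belongs to $L_x$.

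On $\mathcal E$, the condition $X_{uv}=1$ forces $T=1$. Thus $\Pr[X_{uv}=1,T=0]=o(p)$. If $T=1$, then $X_{uv}=1$ or a long bridge exists. Thus $\Pr[T=1]\le p^{1-o(1)}$. Since $T$ is a function of $(L_x,\mathcal F)$, Fact A.1(b) finishes the proof. ∎

### A.4 The upper and lower bounds

We now assume the hypotheses of Theorem 3.1, so $d/\ln n\to\infty$.

**Lemma A.6.** $H(L)\le(\kappa+o(1))\,n\lambda^2$.

*Proof.* Put $\eta=1/(2\ln r)<1$. There are at most $2p^{-1/2}\le n$ words with fewer than $\eta\lambda$ letters, so they contribute entropy $O(n)$. Let $L'$ be the rest of $L$.

Let $\mu=(1-\frac1{e\kappa})^{-1}>1$. Then

$$\mu\ln(e\kappa/r)=1,\qquad \kappa+\mu/e=\mu\kappa.$$

Fix a small $\delta>0$, put $a=\kappa+\delta/\mu$, and take $m,K$ from Lemma A.4. Take $C$ from $(*)$ with $C'=3\mu$. Consider a pair $uv$ with

$$D=s(u,v)\ge(\kappa+5\delta)\lambda,\qquad s(1,v)\ge C\ln n,\qquad s(u,n)\ge C\ln n.$$

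The expected number of $j$-edge paths ending at $u$ with span at most $S$ is at most $S^j/j!\le e^{eS-j}$. The same holds for paths starting at $v$. So, except with probability $2mp^{e\delta/2}$, all these paths with $j\le m$ have span at least $j/e-\delta\lambda/2$. In that case every core containing $uv$ has span at least

$$D+\frac{m+1-K}{e}-\delta\lambda\ \ge\ (\mu\kappa+3.5\,\delta)\lambda\ \ge\ am+2\delta\lambda.$$

Assume this, the conclusion of Lemma A.4, and $(*)$ in $G-uv$. Let $P$ be an input-output path through $uv$ in $G+uv$, with $\ell\ge\eta\lambda$ interior nodes. We find a replacement for a subpath containing $uv$.

- If $\ell\le m+K$, apply $(*)$ to all of $P$.
- Otherwise, if $u$ is among the first $K$ nodes of $P$, apply $(*)$ to the initial subpath with $m$ interior nodes. Its span is at least $s(1,v)$. The case where $v$ is among the last $K$ nodes is symmetric.
- In the remaining case, some subpath $R$ with $m+K+1$ nodes has $uv$ in its core. Apply $(*)$ if its span is at least $C\ln n$, and Lemma A.4 otherwise.

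Thus $uv$ is pivotal for $L'$ with probability at most $p^{\Omega(1)}$. If $D\ge C\ln n$, only $(*)$ was needed, and the probability is $O(n^{-5})$. Counting every excluded pair as pivotal, the expected number of pivotal pairs is at most

$$(\kappa+5\delta)\frac{n\lambda}p+O\!\left(\frac{\ln^2n}{p^2}\right)+\frac{Cn\ln n}p\,p^{\Omega(1)}+o(1).$$

We have $\ln^2n=o(d\lambda)$, because either $\lambda\ge\frac12\ln n$ or $d\ge\sqrt n$. All terms after the first are therefore $o(n\lambda/p)$. Apply Fact A.1(a) and let $\delta\to0$. ∎

**Lemma A.7.** *If $x\ge(1+\varepsilon)x^*$, then $H(B\mid L_x)=o(n\lambda^2)$.*

*Proof.* Fix a small $\delta>0$. Put $\kappa'=\kappa-\delta$ and $a_2=r/(e(1+\varepsilon/2))>1/e$. Since $\kappa'e^{1/(e\kappa')}<r$, we can choose $a_1\in(1/e,a_2)$ with $\kappa'e^{a_1/\kappa'}<r$. We verify Lemma A.5 for all pairs with

$$\delta\lambda\le D\le(\kappa-2\delta)\lambda,\qquad s(1,u)\ge\delta d,\qquad s(v,n)\ge\delta d.\tag{A.3}$$

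**The spines.** Put $\sigma=\sqrt\lambda$, $K=\lceil\ln n\rceil$, and $M=\lceil\lambda\min(\sqrt\lambda,\sqrt{d/\lambda})\rceil$. Then $\lambda\ll M\ll d$ and $3M\le\ln^2n$.

Moving left from $u$, partition the nodes between $1$ and $u$ into intervals $J_1,I_1,J_2,\dots,I_{N-1},J_N$, as follows.

- Each $I_i$ has span one, and a spine has one node in it.
- The interval $J_1$ has span $a_1M+2\sigma$, and a spine has $M$ nodes in it.
- For $1<i<N$, the interval $J_i$ has span $a_2M+2\sigma$, and a spine has $M$ nodes in it.
- The interval $J_N$ has span $S_N\in[a_2M+2\sigma,\,3a_2M]$, and a spine has $\lfloor(S_N-2\sigma)/a_2\rfloor$ nodes in it.

The nodes in each $J_i$ must be placed regularly, as in Lemma A.2, with spacing $a_1$ for $i=1$ and $a_2$ otherwise. Use the mirror construction to the right of $v$, and let $\mathcal P$ contain all sequences of this form. Each has at most $2M+d/a_2\le x$ interior nodes.

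**(S1).** Apply Lemma A.2 with $q=1$ and any fixed $g\in(0,\ln(ea_1))$. Using a single request, each node of $I_1$ has a regular path through $J_1$ to $u$ with probability $1-o(1)$. By Markov's inequality, at least $K$ nodes do so with probability $1-o(1)$.

Suppose $K$ nodes of $I_{i-1}$ have been connected to $u$, where $i<N$. Take $K$ disjoint $K$-sets in $I_i$. The pairs needed to cross $J_i$ have not yet been examined. Except with probability $Ke^{-c_0\sigma K}=n^{-\omega(1)}$, each set contains a node joined regularly through $J_i$ to a connected node. This gives $K$ connected nodes in $I_i$. There are at most $n$ stages.

Finally, a single request joins the input to a connected node of $I_{N-1}$ with probability $1-o(1)$. The right side is symmetric.

**(S2).** Each link has span $O(\sigma)<D$. Any $j$ consecutive links meet $O(1+j/M)$ intervals. Their total span therefore lies between $a_1j$ and $a_2j$, up to an error $O(\sigma(1+j/M))$. This suffices, since $a_1>1/e$ and $\sigma=o(\lambda)=o(M)$.

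**(S3).** A window of size $m\le M$ has $S\le D+a_1m+O(\sigma)$. With $\theta=\theta'=1/\kappa'$, we get

$$e^{\theta(S-D)}(r\theta)^{-m}\le p^{-o(1)}\big(\kappa'e^{a_1/\kappa'}/r\big)^m,\qquad e^{\theta D}\le p^{\delta/\kappa'-1}.$$

A window of size $m>M$ has $S\le(a_2+o(1))m$, because $D=o(M)$. With $\theta=\theta'=1/a_2$, both quantities in (S3) are at most $(ea_2/r+o(1))^m$. Both bases are below one, so (S3) holds.

**Summation.** Reveal the labels, and then the entries of $B$ in order of increasing span. The band has $(\kappa+o(1))n\lambda/p$ entries, and all but an $O(\delta)$ fraction satisfy (A.3). The chain rule and Lemma A.5 give

$$H(B\mid L_x)\le n\ln r+(O(\delta)+o(1))\,n\lambda^2.$$

Let $\delta\to0$. ∎

### A.5 Proof of Theorem 3.1

The entries of $B$ are independent, so $H(B)=(\kappa+o(1))n\lambda^2$. For $x\ge(1+\varepsilon)x^*$, Lemmas A.6 and A.7 give

$$H(B)-o(n\lambda^2)\le I(B;L_x)\le H(L_x)\le H(L)\le H(B)+o(n\lambda^2).$$

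Since $I(B;L)\ge I(B;L_x)$, this proves the formula for $H(L)$, part 2, and the first half of part 3.

Now let $x\le(1-\varepsilon)x^*$. Apply Lemma A.3 with $r/e<a<r/(e(1-\varepsilon))$, so that $ax+C\ln n\le s(1,n)$. Together with $(*)$, this shows that, for any fixed $\eta>0$, the set $L$ contains every word of length in $[\eta\lambda,x]$ with probability $1-O(n^{-5})$. Hence $H(L_x)\le2r^{\eta\lambda}+O(1)$. As $\eta$ is arbitrary, $H(L_x)\le p^{-o(1)}$.

Finally, $H(A)\le n\ln r+\binom n2h(p)\sim k\lambda$. By $(*)$, with probability $1-O(n^{-5})$, every node at span at least $C\ln n$ from both ends survives pruning. On this event, the pruned graph with its node indices determines a fixed set of $(1-o(1))\binom n2$ edge indicators. Forgetting the indices loses entropy at most $n\ln n=o(k\lambda)$. Thus $H(A)\sim k\lambda$. ∎

### A.6 Proof of Corollary 3.2

By passing to subsequences and using Theorem 3.1, we may assume $p\ge(\ln n)^{-C}$ for a constant $C$. Put $W=\lceil8r\ln n/p^2\rceil$. With probability $1-O(n^{-5})$, for all $y<z$, every interval of $W$ nodes between them contains a common neighbor of each label.

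On this event, no pair with $u>1$ and $v-u>W$ is pivotal for $L$. Indeed, in any path containing $y,u,v$ consecutively, we can replace $u$ by a node of the same label strictly between $u$ and $v$. Fact A.1(a) gives $H(L)=O(nW)$.

All nodes more than $W$ positions from both ends also survive pruning. As above, $H(A)\ge(1-o(1))\binom n2h(p)-n\ln n\gg nW$. ∎

## B Details from Section 3.2 (The threshold for losslessness)

We prove Theorem 3.3. Here $\lambda\sim\ln n$ and $d\sim c\lambda$. Call $uv$ *central* if $s(1,u)\ge\lambda$ and $s(v,n)\ge\lambda$. The number of central pairs is $\Pi\sim(1-2/c)^2n^2/2$. Thus

$$\Pi h(p)\sim(1-2/c)^2\,k\ln n=\Theta(n\ln^2n).$$

### B.1 The entropy of the architecture

Fix a small $\delta>0$. For $u>1$, the expected number of paths from $1$ to $u$ is

$$p(1+p)^{u-2}\le pe^{s(1,u)}.\tag{B.1}$$

This is at most $p^\delta$ if $s(1,u)\le(1-\delta)\lambda$. A pair of interior nodes can be pivotal for $A$ or $L$ only if $1$ reaches $u$ and $v$ reaches $n$. Since $\delta$ is arbitrary, the expected number of noncentral pivotal pairs is $o(\Pi)$, for either function. Fact A.1(a) gives $H(A)\le(1+o(1))\Pi h(p)$.

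Call $uv$ *good* if $s(1,u)\ge(1+\delta)\lambda$, $s(v,n)\ge(1+\delta)\lambda$, and $D=s(u,v)\ge\delta\lambda$. There are $(1-O(\delta))\Pi$ good pairs.

For a good pair, apply Lemma A.2 to the interval $J$ between $1$ and $u$. Use $q=a=K=1$, $\sigma=\sqrt\lambda$, $g=1/(1+\delta/2)$, and $m=\lfloor p|J|-2\sigma\rfloor$. Do the same between $v$ and $n$. The regular paths define a family $\mathcal P$ of spines satisfying (S1), in which any $j$ consecutive links have span $j+O(\sigma)$. The same application to the interval between $1$ and $n$ shows that resampling has probability $o(1)$.

Let $T$ indicate that $uv$ is an edge of the pruned graph. Then $T\le X_{uv}$, with equality whenever a spine is present, an event independent of $X_{uv}$. By Fact A.1(b), the pruned graph with its indices has entropy at least $(1-O(\delta)-o(1))\Pi h(p)$. Subtracting $n\ln n$ for the indices and letting $\delta\to0$ proves $H(A)\sim\Pi h(p)$.

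### B.2 Below the threshold

Let $\theta=\sqrt e/3$ if $r=3$, and $\theta=\theta_r$ if $r\ge4$. Put $\tau=\ln(r\theta)$, which equals $1/2$ and $\theta$ in the respective cases. Then $0<\tau\le\theta$ and $\theta c_r^*-2\tau=1$.

For a good pair, the family $\mathcal P$ satisfies (S1) and (S2). Every window has $S=D+m+O(\sigma)$, $S\le d$, and $D\le d-2\lambda$. Therefore

$$\theta S-m\ln(r\theta)=(\theta-\tau)S+\tau D+O(\sigma)\le(\theta c-2\tau+o(1))\lambda.$$

If $c<c_r^*$, this is at most $(1-2\gamma)\lambda$ for some fixed $\gamma>0$. Since $m=O(\lambda)$, we can fix $\rho\in(e/r,1)$ with $\rho^m\ge p^\gamma$ for all windows. This gives the first inequality of (S3). For the second, take $\theta'=1$:

$$e^{S-D}r^{-m}\le p^{-o(1)}(e/r)^m.$$

Apply Lemma A.5 with $x=n$, and reveal all pairs in order of increasing span. Each good pair contributes $(1-o(1))h(p)$ to the mutual information between $L$ and the edges, given the labels. Letting $\delta\to0$ gives $H(L)\ge(1-o(1))\Pi h(p)$. Hence $H(L)/H(A)\to1$.

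### B.3 Above the threshold

At $c=c_r^*$, the expression $\mu\ln\frac{e(c-2+\mu)}{r\mu}$ equals one at $\mu=2$ when $r=3$. When $r\ge4$, it equals one at $\mu=1/(1-\theta_r)$, which is below two because $\theta_r<1/2$.

For $c>c_r^*$, monotonicity in $c$ and continuity in $\mu$ therefore give $\mu$, $a$, and $0<\delta<\mu/2$ with

$$\mu\ln(ea/r)>1,\qquad \mu+4\delta\le2,\qquad a\mu+8\delta\le c-2+\mu.$$

Take $m,K$ from Lemma A.4. For a small constant $\eta\in(0,\delta)$, consider the pairs with $s(1,u)$ and $s(v,n)$ in $[\lambda,(1+\eta)\lambda]$. They form a positive fraction of the central pairs.

We claim that, with probability $1-o(1)$, every path from $1$ to $u$ has the following two properties.

- It has at least $(1-\delta)\lambda$ edges.
- Each of its final segments with $j\le m$ edges has span at least $j-\delta\lambda$.

A path with interior node set $I$ is present with probability $p^{|I|+1}$. By (B.1), these probabilities sum to at most $p^{-\eta}$. After normalization, they describe a random set $I$ containing each node between $1$ and $u$ independently with probability $p/(1+p)$.

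If the first property fails, then $|I|<(1-\delta)\lambda$, although its mean is at least $(1-o(1))\lambda$. If the second fails, then for some $j\le m$ the set $I$ has at least $j-1$ points within span $j-\delta\lambda$ of $u$. By Chernoff's bound, these events have total normalized probability $p^{\Omega(\delta^2)}$. For small enough $\eta$, the expected number of violating paths is $o(1)$. This proves the claim, and its mirror image holds at $v$.

Now take any input-output path through $uv$ in $G+uv$. Since $\mu+4\delta\le2$, it contains a subpath with $m+K+1$ nodes having $uv$ as a middle edge. That subpath has span at most $d\le\ln^2n$. Its core has span at least

$$D+(m+1-K)-2\delta\lambda\ \ge\ (c-2+\mu-5\delta-o(1))\lambda\ \ge\ am+2\delta\lambda.$$

By Lemma A.4, all these subpaths have replacements with probability $1-o(1)$. Thus a positive fraction of the central pairs are pivotal for $L$ with probability $o(1)$. Fact A.1(a) gives $H(L)\le(1-\Omega(1))\Pi h(p)$, which completes the proof of Theorem 3.3. ∎
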